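\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathrm M}
\newcommand{\DM}{\mathrm{DM}_\Gamma(\Omega)}
\newcommand{\Mp}{\mathrm M^p_\Gamma(\Omega;\dv)}
\newcommand{\K}{\mathbf K}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Recovery sequences for measures with divergences]{Necessary and sufficient conditions for the convergence of sets of measures with divergences}
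\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider vector measures with divergences and boundary conditions whose total variations are dominated by measures $\alpha_n$ converging in norm to $\alpha$. We prove that recovery sequences exist if and only if the minimal values of a family of scalar weighted area problems converge. This holds for every $\alpha$ when divergences are measures. It holds for absolutely continuous $\alpha$ when divergences lie in $L^p$, $p<\infty$, and the criterion does not depend on $p$. We also give a capacitary sufficient condition that requires neither the smoothness nor the uniform convergence of densities assumed by Chisholm and Rautenberg. Examples show the limits of the results, and an application to the stability of optimization problems is included.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper has two goals, both concerning the convex sets
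\[
\K(\alpha;X):=\{\mu\in X:|\mu|\le\alpha\},
\]
where $\alpha$ is a finite non-negative measure on an open set $\Omega\subset\R^N$ and $X$ is a space of vector measures with divergences. They are (i) to determine exactly for which sequences $\alpha_n\to\alpha$ every element of $\K(\alpha;X)$ is a limit in $X$ of elements of $\K(\alpha_n;X)$, and (ii) to give conditions for this that can be checked directly on $\alpha_n$. The existence of such \emph{recovery sequences} is the difficult half of Mosco convergence \cite{Mo}.

The spaces in question go back to Chen and Frid \cite{CF}. The sets $\K(\alpha;X)$ were studied by Chisholm and Rautenberg \cite{CR}, motivated by the dual of a sandpile model. Let $g_n$ be the density of $\alpha_n$ with respect to $\alpha$. Their main result \cite[Theorem 4.13]{CR} provides recovery sequences when $g_n\in C^1(\Omega)$, $g_n\to1$ uniformly, and $\nabla g_n\to0$ in an integral norm. For divergences in $L^p$ it also requires $\nabla g_n$ to vanish on the support of the singular part of $\alpha$. Their later work \cite{CR2} perturbs the source term of a related problem, which has no bound $\alpha$.

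For obstacle constraints, Mosco convergence was characterized through capacities by Dal Maso \cite{Da}; for gradient constraints see \cite{AS,MR}. Bounded vector fields are in duality with weighted total variations, see for instance \cite{HHP}. Sufficient conditions for the convergence of the latter, such as one-sided uniform convergence of continuous weights, are proved and surveyed by T\"olle \cite{To}. For quadratic energies, Ambrosio, Stra and Trevisan \cite{AST} deduce strong convergence of gradient fields from Mosco convergence. We know of no earlier characterization of recovery for the sets $\K(\alpha;X)$.

Our main result, Theorem \ref{thm:main}, is such a characterization. For measure-valued divergences it covers every open set, every boundary condition of \cite{CR}, and every norm convergent sequence $\alpha_n$. For divergences in $L^p$, $p<\infty$, on domains of finite volume, it covers every absolutely continuous limit $\alpha$. For singular $\alpha$ in the $L^p$ setting, and for $p=\infty$, we obtain only sufficient conditions, and we show by examples that the characterization does not extend to these cases. The sufficient conditions (Theorem \ref{thm:cap} and Remark \ref{rem:CR}) contain \cite[Theorem 4.13]{CR}.

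After a formal motivation in Section \ref{sec:formal}, we fix notation in Section \ref{sec:prelim}. Section \ref{sec:spaces} introduces the spaces and a way of correcting a divergence without increasing the total variation. Section \ref{sec:sets} contains the convergence results and the examples, and Section \ref{sec:opt} treats optimization problems.

\subsection{Formal motivation}\label{sec:formal}
Think of $\mu$ as a flow and of $\alpha$ as the capacity of the medium. The recovery sequence of \cite{CR} is $g_n\mu$, which keeps the flow lines of $\mu$. If $\alpha_n$ has many small holes, however, the flow should go around them. The max-flow min-cut principle suggests that the only obstruction is a cut that is much cheaper for $\alpha_n$ than for $\alpha$. Cuts are measured by $\int|\nabla\phi|\dd\alpha_n$ with $\phi$ scalar.

Convex duality, in the spirit of \cite{Mo2}, turns this into a statement about $\dv\mu$ alone. It says nothing about circulations, nor about convergence of the fields in norm. To reach the fields we use the area $\int\sqrt{1+|\nabla\phi|^2}\dd\alpha_n$, whose dual problem is strictly concave. This recovers one field for each divergence in a dense set. The main step is to show that all other fields are limits of combinations of these by partitions of unity.

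\section{Notation and preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^N$ be open and let $\Gamma\subset\partial\Omega$, possibly empty. We write $\M(\Omega)$, $\M^+(\Omega)$ and $\M(\Omega)^N$ for the finite signed, non-negative and vector Borel measures, with norm $\|\mu\|=|\mu|(\Omega)$. The notation $\alpha_n\to\alpha$ means convergence in this norm. Lebesgue measure on $\Omega$ is $\LL^N$, and $\alpha^s$ is the part of $\alpha$ singular to it. Integrals are over $\Omega$ unless indicated. We refer to \cite{AFP} for standard facts on measures and $BV$ functions.

Let $\mathbf C^1_b(\overline\Omega)$ consist of the bounded $C^1$ functions on $\Omega$ with bounded gradient that extend continuously to $\overline\Omega$. We define test functions $\T$ and multipliers $\mathcal G$ by
\begin{align*}
\T&=C_c^1(\Omega),&\mathcal G&=C^1(\Omega)\cap L^\infty(\Omega)&&\text{if }\Gamma=\emptyset,\\
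\T&=\{\phi\in\mathbf C^1_b(\overline\Omega):\phi=0\text{ on }\overline{\partial\Omega\setminus\Gamma}\},&\mathcal G&=\mathbf C^1_b(\overline\Omega)&&\text{if }\Gamma\ne\emptyset.
\end{align*}
For $k\ge1$ fix an odd function $T_k\in C^1(\R)$ with $0\le T_k'\le1$, $|T_k|\le k+1$, and $T_k(t)=t$ for $|t|\le k$. If $\phi\in\T$ and $h\in\mathcal G$, then $T_k(\phi)$ and $h\phi$ belong to $\T$.

We use the following form of the minimax theorem \cite{Fa}. Let $P$ be a weakly compact convex subset of a Hilbert space. If $\Psi:P\times\T\to\R$ is concave and weakly upper semicontinuous in the first variable and convex in the second, then $\inf_\T\max_P\Psi=\max_P\inf_\T\Psi$. The same holds with all signs reversed.

\section{Spaces of vector measures with divergences}\label{sec:spaces}

\subsection{Boundary conditions}
The following are the spaces of \cite{CR}. The choice $\Gamma=\emptyset$ imposes no boundary condition.

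\begin{definition}
The space $\DM$ consists of all $\mu\in\M(\Omega)^N$ for which there is a measure $\dv\mu\in\M(\Omega)$ with
\begin{equation}\label{eq:div}
\int\nabla\phi\cdot\dd\mu=-\int\phi\dd\dv\mu\qquad\text{for all }\phi\in\T.
\end{equation}
Its norm is $\|\mu\|+\|\dv\mu\|$. The space $\Mp$ consists of those $\mu$ with $\dv\mu\in L^p(\Omega)$, and its norm is $\|\mu\|+\|\dv\mu\|_{L^p}$.
\end{definition}

Whenever $\Mp$ appears we assume $\LL^N(\Omega)<\infty$, unless stated otherwise. If $\mu\in\DM$, $h\in\mathcal G$ and $|\nabla h|\in L^1(|\mu|)$, then testing with $h\phi$ gives, as in \cite[Lemma 4.11]{CR},
\begin{equation}\label{eq:prod}
h\mu\in\DM,\qquad\dv(h\mu)=h\dv\mu+\nabla h\cdot\mu.
\end{equation}

\subsection{Correction of divergences}
If $\dv\nu$ is close to $\sigma$ in norm, we can discard part of $\nu$ so that the error is also bounded pointwise.

\begin{lemma}\label{lem:trim}
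Let $\nu\in\DM$, $\sigma\in\M(\Omega)$, $m\in\M^+(\Omega)$, $k\ge1$, and let $A$ be a Borel set. There is a Borel function $\theta:\Omega\to[0,1]$ such that $\theta\nu\in\DM$, $|\dv(\theta\nu)-\sigma|\le|\sigma|+m$, and
\begin{equation}\label{eq:trim}
\int_A(1-\theta)\dd|\nu|+\|\dv(\theta\nu)-\sigma\|\le(k+1)\|\dv\nu-\sigma\|+\big\|(1_A|\nu|-(k-1)m)^+\big\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $m'=|\sigma|+m$ and $P=\{(\theta,s)\in L^2(|\nu|)\times L^2(m'):0\le\theta\le1,\ |s|\le1\}$. On $P\times\T$ define
\[
\Psi=\int_A(1-\theta)\dd|\nu|+\int|s|\dd m'+\int\theta\nabla\phi\cdot\dd\nu+\int\phi\dd\sigma+\int\phi s\dd m'.
\]
The supremum over $\phi$ is finite only if $\theta\nu\in\DM$ and $\dv(\theta\nu)=\sigma+sm'$. It then equals the left side of \eqref{eq:trim}. By the minimax theorem, it suffices to find for each $\phi$ a point of $P$ at which $\Psi$ is at most the right side.

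Let $U=\{|\phi|>k\}$, $\theta=T_k'(\phi)$ and $s=-1_U\operatorname{sign}\phi$. Testing \eqref{eq:div} with $T_k(\phi)$ gives
\[
\Psi\le|\nu|(A\cap U)+\int T_k(\phi)\dd(\sigma-\dv\nu)+\int(\phi-T_k(\phi))\dd\sigma-\int_U(|\phi|-1)\dd m'.
\]
Since $|\phi-T_k(\phi)|\le(|\phi|-1)1_U$, the last two terms add up to at most $-(k-1)m(U)$. This proves the claim.
\end{proof}

A \emph{singular circulation} of $\mu$ is a measure $\rho\mu\in\DM$, with $0\le\rho\le1$, that has zero divergence and is singular to $\LL^N$.

\begin{corollary}\label{cor:trim}
\textup{(i)} Let $\mu\in\DM$ and $m\in\M^+(\Omega)$ satisfy $|\mu|+|\dv\mu|\ll m$. Then $\mu$ is a limit in $\DM$ of measures $\theta\mu$, $0\le\theta\le1$, whose divergences have bounded densities with respect to $m$.

\textup{(ii)} Let $1\le p<\infty$, and let $\mu\in\Mp$ have no non-zero singular circulation. If $\nu_n\to\mu$ in $\DM$, there are Borel functions $0\le\theta_n\le1$ with $\theta_n\nu_n\to\mu$ in $\Mp$.
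\end{corollary}

\begin{proof}
(i) Write $\dv\mu=sm$ and apply Lemma \ref{lem:trim} with $\nu=\mu$, $A=\Omega$ and $\sigma=T_j(s)m$. The right side of \eqref{eq:trim} tends to zero as $j\to\infty$ and then $k\to\infty$.

(ii) Choose $A$ with $\LL^N(\Omega\setminus A)=0$ and $1_A|\mu|\ll\LL^N$. Apply the lemma to $\nu_n$ with $\sigma=\dv\mu$, $m=\LL^N$, and $k_n\to\infty$ so slowly that $k_n\|\dv\nu_n-\sigma\|\to0$. The right side of \eqref{eq:trim} tends to zero. Thus $\dv(\theta_n\nu_n)-\dv\mu$ tends to zero in $L^1$. It is dominated by $|\dv\mu|+1$, so it tends to zero in $L^p$.

Let $\rho$ be a weak-$*$ cluster point of $1-\theta_n$ in $L^\infty(|\mu|)$. By \eqref{eq:trim}, $\rho=0$ on $A$. Since $\nu_n\to\mu$ and $\dv((1-\theta_n)\nu_n)\to0$, we have $\int\rho\nabla\phi\cdot\dd\mu=0$ for all $\phi\in\T$. Hence $\rho\mu$ is a singular circulation, and $\rho=0$. Therefore $\int(1-\theta_n)\dd|\mu|\to0$ and $\theta_n\nu_n\to\mu$.
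\end{proof}

\section{Bounded sets of measures and convergence}\label{sec:sets}

Let $\alpha_n,\alpha\in\M^+(\Omega)$. We say that \emph{recovery holds in $X$} if every $\mu\in\K(\alpha;X)$ is the limit in the norm of $X$ of some $\mu_n\in\K(\alpha_n;X)$. For $m\in\M^+(\Omega)$ we abbreviate
\[
\K_\Gamma(\alpha)=\K(\alpha;\DM),\qquad\K_m(\alpha)=\{\mu\in\K_\Gamma(\alpha):\dv\mu\ll m\}.
\]
We write elements of $\K_\Gamma(\alpha_n)$ as $F_n\alpha_n$, with $F_n$ Borel and $|F_n|\le1$ everywhere. Then
\begin{equation}\label{eq:density}
\|F_n\alpha_n-F_n\alpha\|\le\|\alpha_n-\alpha\|.
\end{equation}
In particular, if $\alpha_n\to\alpha$, then $F_n\alpha_n\to F\alpha$ exactly when $F_n\to F$ in $L^1(\alpha)^N$.

\subsection{Forward results}
We need only the following variant of \cite[Corollary 4.6]{CR}.

\begin{lemma}\label{lem:forward}
Let $\alpha_n\to\alpha$ and $F_n\alpha_n\in\K_\Gamma(\alpha_n)$. Suppose that $\dv(F_n\alpha_n)=s_nm$ with $\{s_n\}$ bounded in $L^p(m)$, $1<p<\infty$. Then $\{(F_n,s_n)\}$ is weakly relatively compact in $L^2(\alpha)^N\times L^p(m)$. Each weak cluster point $(F,s)$ satisfies $F\alpha\in\K_\Gamma(\alpha)$ and $\dv(F\alpha)=sm$.
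\end{lemma}

\begin{proof}
The sequence is bounded, and the constraint $|F|\le1$ is weakly closed. By \eqref{eq:density} we can pass to the limit in \eqref{eq:div}.
\end{proof}

\subsection{Backward results}
Throughout this subsection $\alpha_n\to\alpha$. For $\tau\in\{0,1\}$, $m\in\M^+(\Omega)$ and $u\in L^2(m)$, define
\begin{equation}\label{eq:E}
E_\tau(\alpha;m,u)=\inf_{\phi\in\T}\left\{\int\sqrt{\tau+|\nabla\phi|^2}\dd\alpha+\frac12\int|\phi-u|^2\dd m\right\}.
\end{equation}
Thus $E_1$ involves the weighted area and $E_0$ the weighted total variation. We shall compare the following properties.
\begin{itemize}
\item[$(\mathrm R_m)$] For each $\mu\in\K_m(\alpha)$ there are $\mu_n\in\K_\Gamma(\alpha_n)$ with $\mu_n\to\mu$ in $\DM$.
\item[$(\mathrm D_m)$] For each $\mu\in\K_m(\alpha)$ there are $\mu_n\in\K_\Gamma(\alpha_n)$ with $\|\dv\mu_n-\dv\mu\|\to0$.
\item[$(\mathrm E^\tau_m)$] $E_\tau(\alpha_n;m,u)\to E_\tau(\alpha;m,u)$ for all $u\in C_c^\infty(\Omega)$.
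\end{itemize}

Call $(F,s)\in L^2(\alpha)^N\times L^2(m)$ \emph{admissible} for $\alpha$ if $F\alpha\in\K_\Gamma(\alpha)$ and $\dv(F\alpha)=sm$. Admissible pairs form a closed convex set. We begin with a standard duality formula.

\begin{lemma}\label{lem:dual}
The value $E_\tau(\alpha;m,u)$ is the maximum over admissible pairs of
\[
G_u(F,s)=\tau\int\sqrt{1-|F|^2}\dd\alpha-\int\Big(us+\frac{s^2}2\Big)\dd m.
\]
\end{lemma}

\begin{proof}
We have $\sqrt{\tau+|\xi|^2}=\max_{|F|\le1}(\tau\sqrt{1-|F|^2}+\xi\cdot F)$. By the minimax theorem,
\[
E_\tau=\max_{|F|\le1}\left[\tau\int\sqrt{1-|F|^2}\dd\alpha+\inf_{\phi\in\T}\left\{\int\nabla\phi\cdot F\dd\alpha+\frac12\int|\phi-u|^2\dd m\right\}\right].
\]
The infimum is $-\infty$ unless $\phi\mapsto\int\nabla\phi\cdot F\dd\alpha$ is bounded for the $L^2(m)$ seminorm, that is, unless $(F,s)$ is admissible for some $s$. In that case it equals $-\int(us+s^2/2)\dd m$, because $\T$ is dense in $L^2(m)$.
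\end{proof}

The next two lemmas pass from divergences to fields. In both we assume $\alpha\ll m$. By \eqref{eq:prod}, $\K_m(\alpha)$ is then stable under convex combinations whose coefficients are functions in $\R+C_c^\infty(\Omega)$. The use of such stability to localize a supremum is an idea of Bouchitt\'e and Valadier \cite{BV}.

For $\nu\in\K_m(\alpha)$ and $w\in L^\infty(m)$ put
\[
d(\nu)=\limsup_{n\to\infty}\operatorname{dist}_{\DM}(\nu,\K_\Gamma(\alpha_n)),\qquad
\ell_w(\nu)=\int w\dd\dv\nu,\qquad\Lambda(w)=\sup_{\K_m(\alpha)}\ell_w.
\]
The function $d$ is convex and $1$-Lipschitz, with $d(0)=0$. Property $(\mathrm R_m)$ says that $d\equiv0$. We call $w$ \emph{good} if $\Lambda(w)<\infty$ and $\ell_w$ has a maximizing sequence $\nu^j\in\K_m(\alpha)$ with $d(\nu^j)\to0$. Finally, let $\mathcal Z$ be the closure of $C_c^\infty(\Omega)$ for the norm $\sup|\zeta|+\sup|\nabla\zeta|$. For $\zeta\in\mathcal Z$ we have $\ell_\zeta(\nu)=-\int\nabla\zeta\cdot\dd\nu$, so $\Lambda(w+\zeta)$ is finite whenever $\Lambda(w)$ is.

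\begin{lemma}\label{lem:glue}
Let $\alpha\ll m$ and assume $(\mathrm D_m)$. Suppose that whenever $\Lambda(w)<\infty$, there are arbitrarily small $\zeta\in\mathcal Z$ such that $w+\zeta$ is good. Then $(\mathrm R_m)$ holds.
\end{lemma}

\begin{proof}
Suppose that $d(\mu)>\delta>0$. The convex set $L=\{\nu\in\K_m(\alpha):d(\nu)\le\delta\}$ has positive distance from $\mu$. Regard $\K_m(\alpha)$ as a subset of $L^1(\alpha)^N\times L^1(m)$. The Hahn--Banach theorem gives $\psi\in L^\infty(\alpha)^N$ and $w\in L^\infty(m)$ such that
\begin{equation}\label{eq:sep}
\ell(\mu)>\sup_L\ell,\qquad\text{where }\ \ell(\nu)=\int\psi\cdot\dd\nu+\ell_w(\nu).
\end{equation}
By $(\mathrm D_m)$ we have $d\le2\alpha(\Omega)$. By convexity, $t\K_m(\alpha)\subset L$ for some $t>0$, and so $\Lambda(w)<\infty$.

Fix $\eps>0$. There are non-negative $h_1,\dots,h_r\in\R+C_c^\infty(\Omega)$ with sum $1$, and $\zeta_1,\dots,\zeta_r\in\mathcal Z$, such that
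\begin{equation}\label{eq:part}
\sum_i\int h_i|\psi+\nabla\zeta_i|\dd\alpha<\eps.
\end{equation}
Indeed, by approximation in $L^1(\alpha)^N$ it suffices to treat $\psi\in C_c(\Omega)^N$. Cover its support by small balls $B_i\Subset\Omega$ with centers $x_i$, $i<r$. Take non-negative $h_i\in C_c^\infty(B_i)$ whose sum is at most $1$ and equals $1$ on that support, and take $\nabla\zeta_i=-\psi(x_i)$ on $B_i$. Then put $h_r=1-\sum_{i<r}h_i$ and $\zeta_r=0$.

After a small perturbation of the $\zeta_i$, which preserves \eqref{eq:part}, each $w_i=w+\zeta_i$ is good. Choose $\nu_i\in\K_m(\alpha)$ with
\[
\ell_{w_i}(\nu_i)\ge\Lambda(w_i)-\frac\eps r,\qquad\sum_i(1+\sup|\nabla h_i|)\,d(\nu_i)\le\delta.
\]
Combining approximations of the $\nu_i$ with the weights $h_i$ and using \eqref{eq:prod}, we see that $\nu=\sum_ih_i\nu_i$ belongs to $L$. Moreover $\nu_i+h_i(\mu-\nu_i)\in\K_m(\alpha)$, so $\ell_{w_i}(h_i(\mu-\nu_i))\le\eps/r$. Hence
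\[
\ell(\mu-\nu)=\sum_i\ell_{w_i}\big(h_i(\mu-\nu_i)\big)+\sum_i\int h_i(\psi+\nabla\zeta_i)\cdot\dd(\mu-\nu_i)\le3\eps.
\]
For small $\eps$ this contradicts \eqref{eq:sep}.
\end{proof}

In two cases the extra hypothesis of Lemma \ref{lem:glue} is automatic.

\begin{lemma}\label{lem:generic}
Let $\alpha\ll m$. Suppose that either \textup{(a)} $\alpha_n\le\alpha$ for all $n$, or \textup{(b)} $m=\LL^N$ and $\alpha=a\LL^N$ with $a\in C(\Omega)$. Then $(\mathrm D_m)$ implies $(\mathrm R_m)$.
\end{lemma}

\begin{proof}
Choose $z_0\in\mathcal Z$ positive on $\Omega$, and put $z_i=z_0\arctan x_i\in\mathcal Z$ for $1\le i\le N$. The gradients of $z_0,\dots,z_N$ span $\R^N$ at every point of $\Omega$. Let $\Lambda(w)<\infty$. The function $\xi\mapsto\Lambda(w+\sum_i\xi_iz_i)$ is finite and convex on $\R^{N+1}$, hence differentiable almost everywhere. Let $\xi$ be a point of differentiability and $v=w+\sum_i\xi_iz_i$. By Lemma \ref{lem:glue}, it suffices to show that $v$ is good for almost every such $\xi$.

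We claim that any two maximizing sequences $\nu^j=F^j\alpha$ and $\tilde\nu^j=\tilde F^j\alpha$ of $\ell_v$ satisfy
\begin{equation}\label{eq:rigid}
\|\tilde\nu^j-\nu^j\|\to0.
\end{equation}
Since $\ell_v+t\ell_{z_i}\le\Lambda(v+tz_i)$ for all real $t$, the values of $\ell_{z_i}$ along any maximizing sequence converge to the $i$th partial derivative at $\xi$. Let $h^j\in C_c^\infty(\Omega)$ be arbitrary with $0\le h^j\le1$. The measures
\[
\nu^j+h^j(\tilde\nu^j-\nu^j)\qquad\text{and}\qquad\tilde\nu^j-h^j(\tilde\nu^j-\nu^j)
\]
lie in $\K_m(\alpha)$ and have sum $\nu^j+\tilde\nu^j$. So both form maximizing sequences, and therefore $\int h^j\nabla z_i\cdot(\tilde F^j-F^j)\dd\alpha\to0$. As the $h^j$ are arbitrary, $\nabla z_i\cdot(\tilde F^j-F^j)\to0$ in $L^1(\alpha)$ for each $i$. Thus $\tilde F^j-F^j\to0$ in $\alpha$-measure, and \eqref{eq:rigid} follows by bounded convergence.

Now fix a maximizing sequence $\nu^j$. By $(\mathrm D_m)$ there are $\nu^j_n=F_n^j\alpha_n\in\K_\Gamma(\alpha_n)$ with $\dv\nu^j_n\to\dv\nu^j$ as $n\to\infty$.

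\emph{Case} (a). By Lemma \ref{lem:trim} with $A=\emptyset$, $k=1$ and $\sigma=\dv\nu^j$, we may assume $\dv\nu_n^j\ll m$. Then $\nu^j_n\in\K_m(\alpha)$. Choose $n_j$ so that $\tilde\nu^j=\nu^j_{n_j}$ satisfies $\|\dv(\tilde\nu^j-\nu^j)\|\le1/j$ and $\|\tilde\nu^j-\nu^j\|\ge d(\nu^j)-1/j$. Then $\tilde\nu^j$ is maximizing, and \eqref{eq:rigid} gives $d(\nu^j)\to0$.

\emph{Case} (b). Let $U=\{a>0\}$. Every $V\in C_c^\infty(U)^N$ with $|V|\le a$ defines an element of $\K_m(\alpha)$, so $w\in BV_{\rm loc}(U)$. Write $Dv=\nabla v\,\LL^N+D^sv$. By the spanning property and Fubini's theorem, for almost every $\xi$ we have $\nabla v\ne0$ a.e.\ in $U$. Fix such a $\xi$.

Let $h\in C_c^\infty(U)$ with $0\le h\le1$, and let $\eps_j=\Lambda(v)-\ell_v(\nu^j)$. Then
\[
\int_U ha\dd|Dv|-\eps_j\le\ell_v(h\nu^j)\le-\int_U h\nabla v\cdot F^j\dd\alpha+\int_U ha\dd|D^sv|.
\]
The first inequality follows by comparing $\nu^j$ with $(1-h)\nu^j+hV\LL^N$ and taking the supremum over $V$. The second follows by mollifying $v$. Hence $\int_U h|\nabla v|(1-|F^j|)\dd\alpha\le\eps_j$, and so $|F^j|\to1$ in $\alpha$-measure.

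For fixed $j$, pass to a subsequence along which $\|F_n^j-F^j\|_{L^2(\alpha)}$ tends to its upper limit and $F^j_n\rightharpoonup\tilde F^j$ in $L^2(\alpha)^N$. By \eqref{eq:div} and \eqref{eq:density}, $\tilde F^j\alpha$ belongs to $\K_m(\alpha)$ and has the same divergence as $\nu^j$. So \eqref{eq:rigid} applies, and
\[
d(\nu^j)^2\le\alpha(\Omega)\limsup_n\int|F_n^j-F^j|^2\dd\alpha\le2\alpha(\Omega)\int(1-\tilde F^j\cdot F^j)\dd\alpha\to0.\qedhere
\]
\end{proof}

We now relate recovery to the energies. The second step below uses the classical principle that strict convexity turns weak convergence into strong convergence \cite{Vi}.

\begin{proposition}\label{prop:energy}
For every $m\in\M^+(\Omega)$, $(\mathrm R_m)$ implies $(\mathrm E^1_m)$ and $(\mathrm D_m)$ implies $(\mathrm E^0_m)$. If $\alpha\ll m$, both converses hold.
\end{proposition}

\begin{proof}
\emph{Step 1: the direct implications.} Fixing $\phi$ in \eqref{eq:E} shows that $\limsup_nE_\tau(\alpha_n;m,u)\le E_\tau(\alpha;m,u)$. Let $(F,s)$ maximize $G_u$. Let $\mu_n=F_n\alpha_n$ be the sequence provided for $F\alpha$ by $(\mathrm R_m)$ if $\tau=1$, or by $(\mathrm D_m)$ if $\tau=0$. For $k\ge\max\{1,\sup|u|\}$, replacing $\phi$ by $T_k(\phi)$ increases neither term in \eqref{eq:E}. We may therefore assume $|\phi|\le k+1$. Using $\sqrt{\tau+|\nabla\phi|^2}\ge\tau\sqrt{1-|F_n|^2}+\nabla\phi\cdot F_n$ and \eqref{eq:div}, we get
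\[
E_\tau(\alpha_n;m,u)\ge\tau\int\sqrt{1-|F_n|^2}\dd\alpha_n-(k+1)\|\dv\mu_n-sm\|-\int\Big(us+\frac{s^2}2\Big)\dd m.
\]
The right side tends to $G_u(F,s)=E_\tau(\alpha;m,u)$.

\emph{Step 2: convergence of maximizers.} Assume $(\mathrm E^\tau_m)$ and $\alpha\ll m$. The functions $u\mapsto E_\tau(\,\cdot\,;m,u)^{1/2}$ are $1$-Lipschitz on $L^2(m)$, so the energies converge for all $u\in L^2(m)$. Fix such a $u$, and let $(F_n,s_n)$ and $(F,s)$ be maximizers in Lemma \ref{lem:dual} for $\alpha_n$ and $\alpha$. Since $E_\tau\ge0$, the sequence $\{s_n\}$ is bounded in $L^2(m)$. With $G_u$ formed with $\alpha$, we have $G_u(F_n,s_n)\to G_u(F,s)$. The function $\sqrt{1-|F|^2}+|F|^2/2$ is concave on the unit ball, so
\[
\frac\tau8\|F_n-F\|_{L^2(\alpha)}^2+\frac18\|s_n-s\|_{L^2(m)}^2\le G_u\Big(\frac{F_n+F}2,\frac{s_n+s}2\Big)-\frac{G_u(F_n,s_n)+G_u(F,s)}2.
\]
By Lemma \ref{lem:forward}, weak cluster points of the midpoints are admissible for $\alpha$. As $G_u$ is weakly upper semicontinuous, the upper limit of the right side is at most zero. Thus $\dv(F_n\alpha_n)\to\dv(F\alpha)$, and if $\tau=1$ also $d(F\alpha)=0$.

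\emph{Step 3: density.} We claim that, as $u$ varies, the divergences of the maximizers are dense in $\{\dv\mu:\mu\in\K_m(\alpha)\}$. By Corollary \ref{cor:trim}(i), it suffices to approximate $s_0m$ for an admissible pair $(F_0,s_0)$. Put $Q(F)=\tau\int\sqrt{1-|F|^2}\dd\alpha$. By weak compactness, some admissible pair $(F^j,s^j)$ maximizes $Q(F)-\frac j2\|s-s_0\|^2_{L^2(m)}$. Comparison with $(F_0,s_0)$ gives $\|s^j-s_0\|_{L^2(m)}^2\le2\alpha(\Omega)/j$. By optimality and concavity,
\[
Q(F)-Q(F^j)\le\int j(s^j-s_0)(s-s^j)\dd m\qquad\text{for all admissible }(F,s).
\]
Hence $(F^j,s^j)$ maximizes $G_u$ for $u=j(s^j-s_0)-s^j$, which proves the claim.

Steps 2 and 3 give $(\mathrm D_m)$. If $\tau=1$, they also show that the divergences of the fields with $d=0$ are dense. Then every $w$ with $\Lambda(w)<\infty$ is good, and Lemma \ref{lem:glue} gives $(\mathrm R_m)$.
\end{proof}

We can now prove the main result.

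\begin{theorem}\label{thm:main}
Let $\alpha_n\to\alpha$ in $\M^+(\Omega)$, and let $E_0,E_1$ be given by \eqref{eq:E}.
\begin{itemize}
\item[(i)] Recovery holds in $\DM$ if and only if
\[
E_1(\alpha_n;m,u)\to E_1(\alpha;m,u)\qquad\text{for all }m\in\M^+(\Omega),\ u\in C_c^\infty(\Omega).
\]
If $\alpha_n\le\alpha$ for all $n$, the same is true with $E_0$ in place of $E_1$.
\item[(ii)] Let $\LL^N(\Omega)<\infty$, $\alpha\ll\LL^N$ and $1\le p<\infty$. Recovery holds in $\Mp$ if and only if
\[
E_1(\alpha_n;\LL^N,u)\to E_1(\alpha;\LL^N,u)\qquad\text{for all }u\in C_c^\infty(\Omega).
\]
In particular, it holds either for all such $p$ or for none. If $\alpha_n\le\alpha$ for all $n$, or if $\alpha$ has a continuous density, the same is true with $E_0$ in place of $E_1$.
\end{itemize}
\end{theorem}

\begin{proof}
Recovery in $\DM$ implies $(\mathrm R_m)$ and $(\mathrm D_m)$ for every $m$. Conversely, it follows once $(\mathrm R_m)$ holds for all $m$ with $\alpha\ll m$, because $\mu\in\K_\Gamma(\alpha)$ lies in $\K_m(\alpha)$ for $m=\alpha+|\dv\mu|$. So (i) follows from Proposition \ref{prop:energy} and Lemma \ref{lem:generic}.

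For (ii), the same results reduce the claim to the equivalence of recovery in $\Mp$ with $(\mathrm R_{\LL^N})$. By Corollary \ref{cor:trim}(i), $\K(\alpha;\Mp)$ is dense in $\K_{\LL^N}(\alpha)$, so recovery implies $(\mathrm R_{\LL^N})$. The converse follows from Corollary \ref{cor:trim}(ii), since an absolutely continuous measure has no non-zero singular circulation and $|\theta_n\nu_n|\le|\nu_n|$.
\end{proof}

Note that in (ii) the measures $\alpha_n$ need not be absolutely continuous.

\subsection{A capacitary condition}
Let now $\alpha_n,\alpha\in\M^+(\Omega)$ be arbitrary, and write $\alpha_n=g_n\alpha+\alpha_n^\perp$ with $\alpha_n^\perp\perp\alpha$. For a Borel set $B$ define
\[
\operatorname{Cap}_\alpha(B)=\inf\left\{\int(v+|\nabla v|)\dd\alpha:\ v\in\mathcal G,\ 0\le v\le1,\ v=1\ \alpha\text{-a.e. on }B\right\}.
\]

\begin{theorem}\label{thm:cap}
Suppose that
\begin{equation}\label{eq:cap}
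\operatorname{Cap}_\alpha(\{g_n<t\})\to0\qquad\text{for every }t<1.
\end{equation}
Then recovery holds in $\DM$. It also holds in $\Mp$ for $1\le p<\infty$ in each of the following cases:
\begin{itemize}
\item[(a)] $\|(1-g_n)^+\|_{L^\infty(\alpha^s)}\to0$, in particular if $\alpha\ll\LL^N$;
\item[(b)] $g_n\in\mathcal G$ and $\nabla g_n=0$ $\alpha^s$-a.e.;
\item[(c)] $\alpha^s$ is concentrated on finitely many points and open segments contained in $\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
A diagonal argument gives $t_n\to1$ in $(0,1)$ and competitors $v_n$ for $\operatorname{Cap}_\alpha(\{g_n<t_n\})$ with $\int(v_n+|\nabla v_n|)\dd\alpha\to0$. Then $\eta_n=t_n(1-v_n)$ satisfies $0\le\eta_n\le g_n$ $\alpha$-a.e. Let $\mu\in\K_\Gamma(\alpha)$ and $\sigma=\dv\mu$. For $\phi\in C_c^1(\Omega)$,
\[
\int v_n\phi\dd\sigma=-\int\nabla(v_n\phi)\cdot\dd\mu\to0.
\]
As $\{v_n\}$ is bounded, the left side tends to zero for all $\phi\in L^1(|\sigma|)$ by density. Taking $\phi=\mathrm d\sigma/\mathrm d|\sigma|$ gives $\int v_n\dd|\sigma|\to0$. By \eqref{eq:prod}, $\eta_n\mu\to\mu$ in $\DM$, which proves the first assertion.

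Let now $\mu\in\K(\alpha;\Mp)$. By weak-$*$ compactness, $\mu$ has a singular circulation $\lambda=\rho\mu$ of largest norm. Then $\mu'=(1-\rho)\mu$ has no non-zero singular circulation. By the first part and Corollary \ref{cor:trim}(ii), $\theta_n\eta_n\mu'\to\mu'$ in $\Mp$ for some $0\le\theta_n\le1$. It remains to find divergence-free $\lambda_n\in\DM$ with $\lambda_n\to\lambda$ and $|\lambda_n|\le g_n|\lambda|$. Indeed, then $|\lambda_n+\theta_n\eta_n\mu'|\le g_n|\mu|\le\alpha_n$. Note that $|\lambda|\le\alpha^s$.

In case (a), constant multiples of $\lambda$ suffice.

In case (b), take $\lambda_n=S_n(g_n)\lambda$, where $S_n\in C^1(\R)$ and $(\min\{t,1\}-1/n)^+\le S_n(t)\le\min\{t,1\}$ for $t\ge0$. These measures are divergence-free by \eqref{eq:prod}. They converge to $\lambda$ because $\alpha(\{g_n<t\})\to0$ for $t<1$.

In case (c), subdivide so that the open segments are disjoint and contain none of the points or endpoints. Testing with $\eps\chi((x-x_0)/\eps)$, $\chi\in C_c^\infty$, and letting $\eps\to0$ shows that $\lambda$ has no atoms. Near a point of a segment, testing with a normal coordinate times a cutoff shows that $\lambda$ is tangential. Being divergence-free, it has constant density with respect to length on each segment. On a segment $S$ where this constant is non-zero, $\alpha$ dominates a multiple of length. So $v_n\to0$ in $W^{1,1}(S)$, and hence uniformly on $S$. Thus $\|(1-g_n)^+\|_{L^\infty(|\lambda|)}\to0$, and constant multiples of $\lambda$ suffice again.
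\end{proof}

Case (c) covers the measures built from the nodes, edges and cells of a finite element mesh, which motivate \cite{CR}.

\begin{remark}\label{rem:CR}
If $\eps_n=\|(1-g_n)^+\|_{L^\infty(\alpha)}\to0$, then \eqref{eq:cap} is trivial. In this case $(1-\eps_n)\mu$ is a recovery sequence in every space considered, including $p=\infty$ and domains of infinite volume. This contains \cite[Theorem 4.13]{CR} and uses none of its hypotheses on $\nabla g_n$.

Alternatively, one can keep a gradient hypothesis and drop uniform convergence. Suppose that $g_n\in\mathcal G$, $g_n\to1$ in $\alpha$-measure, and $\{|\nabla g_n|\}$ is equi-integrable in $L^1(\alpha)$. Then \eqref{eq:cap} holds: take $v=S(g_n)$, where $S:\R\to[0,1]$ is smooth, $S=1$ on $(-\infty,t]$ and $S=0$ on $[(1+t)/2,\infty)$.

Boundedness of $\{|\nabla g_n|\}$ in $L^1(\alpha)$ is not enough. Let $\Omega=(-1,1)$, $\Gamma=\emptyset$, $\alpha=\LL^1$ and $g_n(x)=1-\chi(nx)$, with a cutoff $\chi$ equal to $1$ near $0$. Functions vanishing near $0$ cannot converge to $1$ in the norm of $BV$.
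\end{remark}

\subsection{Examples}
The first example applies Theorem \ref{thm:main} to discontinuous densities and gives a sharp threshold. Above the threshold \eqref{eq:cap} must fail, yet recovery in $\Mp$ persists for $p<\infty$.

\begin{example}[Perforations]\label{ex:holes}
Let $N\ge2$, $\Omega=(0,1)^N$ and $\alpha=\LL^N$. Divide $\Omega$ into $n^N$ equal cubes, and let $H_n(r)$ be the union of the open balls of radius $r$ about their centers. Let $\alpha_n=1_{\Omega\setminus H_n(r_n)}\LL^N$, where $r_n>0$ and $nr_n\to0$. \emph{Then recovery holds in $\Mp$ for all $p<\infty$ and fails for $p=\infty$. It holds in $\DM$ if and only if}
\begin{equation}\label{eq:threshold}
\sup_nn^Nr_n^{N-1}<\infty.
\end{equation}

Divergences of elements of $\K_\Gamma(\alpha_n)$ vanish in the holes, which settles $p=\infty$. For the positive statements we fill the holes, choosing annuli by De Giorgi's averaging argument as in \cite{AB}. Fix $J\in\mathbb N$, $u\in C_c^\infty(\Omega)$ and $k\ge\max\{1,\sup|u|\}$. Let $n$ be large and $\phi\in\T$ with $|\phi|\le k+1$. In each cube $Q$, one of the annuli $A=B_{2^jr_n}\setminus B_{2^{j-1}r_n}$, $1\le j\le J$, carries at most the fraction $1/J$ of $\int_Q|\nabla\phi|\dd\alpha_n$. Replace $\phi$ by $\phi+\chi(\phi_A-\phi)$, where $\phi_A$ is the mean over $A$ and $\chi$ is a standard cutoff between the two balls. Poincar\'e's inequality on $A$ gives
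\[
E_0(\alpha_n;m,u)\le E_0(\alpha;m,u)\le\Big(1+\frac CJ\Big)E_0(\alpha_n;m,u)+(2k+1)^2m(H_n(2^Jr_n)).
\]
By Proposition \ref{prop:energy} and Lemma \ref{lem:generic}, $(\mathrm R_m)$ therefore holds if $\LL^N\ll m$ and $m(H_n(2^Jr_n))\to0$ for all $J$. Taking $m=\LL^N$ settles $p<\infty$.

Assume \eqref{eq:threshold}. Let $\mu\in\K_\Gamma(\alpha)$, $\sigma=\dv\mu$ and $m=\LL^N+|\sigma|$. Radial test functions give $|\sigma(B_\rho)|\le C\rho^{N-1}$ for balls in $\Omega$. By differentiation of measures, $|\sigma|(B_\rho(x))\le2C\rho^{N-1}$ for $|\sigma|$-a.e.\ $x$ and small $\rho$. Up to an arbitrarily small mass, the singular part of $|\sigma|$ is thus concentrated on a compact Lebesgue null set $S$ on which this bound holds for all $\rho<\rho_0$. Only $o(n^N)$ cubes meet $S$, so
\[
|\sigma|(S\cap H_n(2^Jr_n))=o(n^Nr_n^{N-1})\to0.
\]
The absolutely continuous part of $m$ also gives vanishing mass to $H_n(2^Jr_n)$. Hence $(\mathrm R_m)$ holds and $\mu$ is recovered.

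Suppose that \eqref{eq:threshold} fails. We construct measures $\sigma_k=c_k1_{S_k}\LL^N$, with $S_k$ a finite union of closed balls, starting from a probability measure on one ball in $\Omega$. Given a large $n$, move the mass of each cube contained in $S_k$ uniformly onto its central closed ball of radius $r_n/2$, and discard the rest. This defines $\sigma_{k+1}$, with $S_{k+1}\subset S_k\cap H_n(r_n)$. Let $M_k=\sup_{x,\rho}\rho^{1-N}\sigma_k(B_\rho(x))$. Considering in turn $\rho\ge n^{-1/2}$, $n^{-1}\le\rho\le n^{-1/2}$ and $\rho\le n^{-1}$, we find
\[
M_{k+1}\le\max\Big\{\big(1+\sqrt{N/n}\big)^{N-1}M_k,\ Cc_kn^{-1/2},\ \frac{Cc_k}{n^Nr_n^{N-1}}\Big\}.
\]
So we can choose $n=n_k\ge k$ such that $M_{k+1}\le M_k+2^{-k}$ and the discarded mass is at most $2^{-k-2}$. A weak cluster point $\sigma$ of $\{\sigma_k\}$ is non-zero, is supported in $\bigcap_kH_{n_k}(r_{n_k})$, and satisfies $\sigma(B_\rho(x))\le C\rho^{N-1}$ for all balls. A non-negative measure with this growth is the divergence of some $V\in L^\infty(\R^N)^N$ \cite{MZ,PT}. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $S_0$. For small $t>0$ we have $\mu=t\chi V\LL^N\in\K_\Gamma(\alpha)$, and $\|\dv\nu-\dv\mu\|\ge t\|\sigma\|$ for all $\nu\in\K_\Gamma(\alpha_{n_k})$. So recovery fails.
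\end{example}

The second example shows that Theorem \ref{thm:main}(ii) fails for singular $\alpha$, and that \eqref{eq:cap} alone does not give recovery in $\Mp$. It uses a solenoid in the sense of Smirnov \cite{Sm}.

\begin{example}[A solenoid]\label{ex:solenoid}
Let $\Omega=B_2(0)\subset\mathbb C\times\R$, and let $P$ be Haar probability measure on the $2$-adic integers $\mathbb Z_2$. For $t\in\R$ and $a\in\mathbb Z_2$ put
\[
z=\sum_{k\ge1}8^{-k}e^{2\pi i(t+a)/2^k},\qquad\Phi(t,a)=\big((1+\operatorname{Re}z)e^{2\pi it},\operatorname{Im}z\big),
\]
where $a$ is reduced modulo $2^k$ in the $k$th term. Let $S$ be the image of $\Phi$. Let $\lambda$ be the push-forward under $\Phi$ of $\partial_t\Phi\dd t\dd P$ on $[0,1)\times\mathbb Z_2$, and let $\alpha=|\lambda|$. Since $\Phi(1,a)=\Phi(0,a+1)$, we have $\dv\lambda=0$.

For fixed $t$, the $2^n$ possible $n$th partial sums of $z$ are at least $8^{-n}$ apart, and the remainder has modulus at most $8^{-n}/7$. The discs of radius $8^{-n}/2$ about these sums therefore sweep out an embedded open tube containing $S$. In particular $\LL^3(S)=0$. On the tube, $\vartheta_n=t+a\in\R/2^n\mathbb Z$ is a smooth function. Its gradient $\omega$ is $1/(2\pi)$ times that of the polar angle, and $\int\omega\cdot\dd\lambda=1$.

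Fix $f\in C_c^\infty(0,1)$ with $0\le f\le1$ and $f=1$ on an open interval $I$, and extend it by zero to $\R/2^n\mathbb Z$. Let $g_n\in C^\infty(\R^3;[0,1])$ equal $1-f(\vartheta_n)$ near $S$, and let $\alpha_n=g_n\alpha$. Then $\int(|1-g_n|+|\nabla g_n|)\dd\alpha=O(2^{-n})$. So \eqref{eq:cap} holds, recovery holds in $\DM$, and all the energies in Theorem \ref{thm:main} converge.

Any $\nu\in\K(\alpha_n;\Mp)$ is supported in the compact null set $S$, so $\dv\nu=0$. Take $\chi\in C^\infty(\R/2^n\mathbb Z)$ with $\chi'=1$ outside $I$, and a test function equal to $\chi(\vartheta_n)$ near $S$. As $\nu$ vanishes where $\vartheta_n\in I$, we get $\int\omega\cdot\dd\nu=0$. Hence $\lambda$ has no recovery sequence in $\Mp$, for any $p$.
\end{example}

The last example shows that $E_1$ cannot be replaced by $E_0$ in general.

\begin{example}[Forced detours]\label{ex:cantor}
Let $\Omega=(0,1)^2$ and $\Gamma=\emptyset$. Let $C=\bigcap_nC_n\subset[1/4,3/4]$ be a symmetric Cantor set of positive length, where $C_n$ consists of $2^n$ closed intervals of equal length. Let $C_n'$ be the part of $C$ in the left intervals of generation $2n$. Then $C$ is the disjoint union of $C_n'$ and $C_n'+\delta_n$, with $\delta_n\le4^{-n}$. Let $J_n$ consist of the initial fraction $1/(2n)$ of each component of $C_n$. Define
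\begin{align*}
\alpha&=1_C(x)(1+1_C(y))\LL^2,\\
\alpha_n&=1_C(x)(1+1_{C_n}(y))(1-1_{C_n'\times J_n})\LL^2+\delta_n1_{(0,1)\times\partial C_n}\mathcal H^1.
\end{align*}
Then $\alpha_n\to\alpha$. On any open set, a field with measure divergence that is concentrated on $C\times\R$ is vertical. To see this, test with $\chi_j(x)\phi$, where $\chi_j'=1$ near $C$ and $\chi_j\to0$ uniformly.

Thus each $\mu\in\K_{\LL^2}(\alpha)$ has the form $fe_2\LL^2$ with $\partial_yf\in L^1(\Omega)$. Continuity on almost every vertical line gives $|f|\le1$. For each component $I=[b,c]$ of $C_n$, first replace $f$ by $f(x,b)$ on $C_n'\times(I\cap J_n)$. In total this changes the divergence by at most $2\int_{C\times J_n}|\partial_yf|\to0$. Then add the counterclockwise boundaries of the rectangles $[x,x+\delta_n]\times I$, integrated against $f(x,b)\dd x$ over $x\in C_n'$. This does not change the divergence, and the result belongs to $\K_\Gamma(\alpha_n)$. So $(\mathrm D_{\LL^2})$ holds, and therefore so does $(\mathrm E^0_{\LL^2})$.

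On the other hand, any $\nu\in\K_\Gamma(\alpha_n)$ is vertical in $(0,1)\times\operatorname{int}C_n$ and vanishes there on $C_n'\times J_n$. Integrating along vertical lines gives $|\nu|(C_n'\times\operatorname{int}C_n)\le\|\dv\nu\|$. The divergence-free field $1_C(x)e_2\LL^2$ therefore has distance at least $\LL^1(C)^2/2$ from $\K_\Gamma(\alpha_n)$, and recovery fails.
\end{example}

\section{Application to optimization problems}\label{sec:opt}

Let $1<p<\infty$, $f\in L^p(\Omega)$, and let $\beta\ge0$ be bounded and continuous. Following \cite[Section 5]{CR}, consider
\begin{equation}\tag{$\mathbb P(\alpha)$}
\min_{\mu\in\K(\alpha;\Mp)}\ \mathcal J(\mu):=\frac1p\int|\dv\mu-f|^p\dd x+\int\beta\dd|\mu|.
\end{equation}
Solutions exist \cite[Theorem 5.1]{CR}, and by strict convexity they share one divergence. Part (i) below follows the argument of \cite[Theorem 5.2]{CR}. It now applies under the hypotheses of Theorem \ref{thm:main}(ii) or Theorem \ref{thm:cap}, and it adds strong convergence of the divergences. Part (ii) is a converse.

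\begin{theorem}\label{thm:opt}
Let $\alpha_n\to\alpha$.
\begin{itemize}
\item[(i)] Suppose that recovery holds in $\Mp$, and let $\mu_n$ solve $\mathbb P(\alpha_n)$. Then $\min\mathbb P(\alpha_n)\to\min\mathbb P(\alpha)$, and $\dv\mu_n$ converges in $L^p(\Omega)$ to the optimal divergence of $\mathbb P(\alpha)$. A subsequence of $\{\mu_n\}$ converges to a solution of $\mathbb P(\alpha)$ against all bounded Borel functions.
\item[(ii)] Let $\alpha\ll\LL^N$, and suppose that $\alpha_n\le\alpha$ for all $n$ or that $\alpha$ has a continuous density. If $\min\mathbb P(\alpha_n)\to\min\mathbb P(\alpha)$ for one $p$, for $\beta=0$ and for all $f\in L^p(\Omega)$, then recovery holds in $\M^q_\Gamma(\Omega;\dv)$ for all $1\le q<\infty$. In particular, the conclusions of \textup{(i)} hold for all $p$, $\beta$ and $f$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Recovering a solution of $\mathbb P(\alpha)$ gives $\limsup_n\mathcal J(\mu_n)\le\min\mathbb P(\alpha)$. So $\{\dv\mu_n\}$ is bounded in $L^p$. By Lemma \ref{lem:forward}, any subsequence has a further subsequence converging, in the sense of that lemma, to a feasible $\mu^*$. By \eqref{eq:density}, this implies convergence against bounded Borel functions, and both terms of $\mathcal J$ are lower semicontinuous along the subsequence. Hence $\mu^*$ is a solution and both terms converge. Uniform convexity of $L^p$ then gives $\dv\mu_n\to\dv\mu^*$. The limits of the values and of the divergences do not depend on the subsequence.

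(ii) For $\mu\in\K(\alpha;\Mp)$ take $f=\dv\mu$. Then $\min\mathbb P(\alpha)=0$, so the optimal divergences of $\mathbb P(\alpha_n)$ converge to $\dv\mu$. By Corollary \ref{cor:trim}(i), $(\mathrm D_{\LL^N})$ holds. Proposition \ref{prop:energy} and Theorem \ref{thm:main}(ii) complete the proof.
\end{proof}

\section{Conclusion}

The existence of recovery sequences is decided by scalar area problems, for all limit bounds in $\DM$ and for absolutely continuous ones in $\Mp$ with $p<\infty$. For limit bounds with continuous density, recovery in $\Mp$ is equivalent to the stability of the optimal values of $\mathbb P(\alpha)$. Examples \ref{ex:holes} and \ref{ex:solenoid} show that an exact criterion for $p=\infty$, or for singular bounds in $\Mp$, must use more than the convergence of these energies.

\end{document}
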